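# Calibrated Probabilistic Gradient Estimators: Stationary Policies from Õ(ε⁻²) Rewards in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods find an $\epsilon$-stationary policy from $O(\epsilon^{-3})$ trajectories, and they read the rewards of all of them. We prove that, under the same assumptions, the rewards of $\tilde O(\epsilon^{-2})$ trajectories suffice. This number is independent of the parameter dimension and optimal in $\epsilon$ up to logarithms. The rewards are collected once, under the initial policy. The remaining $\tilde O(\epsilon^{-3})$ trajectories need no rewards. Our polynomial-time method runs PAGESTORM-PG on a reward model, which a hierarchy of holdout sets keeps accurate without any structural assumption on the true reward.

## 1 Introduction

A policy $\pi_\theta$ with $\theta\in\mathbb R^d$ induces a law $p_\theta$ on *rollouts* $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. A *reward query* on $\tau$ reveals its discounted return, which we write as $RY$ with $|Y|\le1$. With $r(\tau)=\mathbb E[Y\mid\tau]$, the objective and its gradient are

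$$J(\theta)=R\,\mathbb E_{\tau\sim p_\theta}r(\tau),\qquad \nabla J(\theta)=R\,\mathbb E_{\tau\sim p_\theta}\big[r(\tau)\nabla\log p_\theta(\tau)\big].\tag{1}$$

An output $\hat\theta$ is $\epsilon$-stationary if $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$.

Mehillaj, Kopylov, Mandula and Gasser [1] combined PAGE [2] and STORM [3] into PAGESTORM-PG. Their main theorem bounds its average squared gradient norm over $T$ iterations. With switching probability $p$ and batch sizes $S_0$ and $B$, the method makes $S_0+T(pS_0+(1-p)B)$ reward queries on average. This is $O(\epsilon^{-3})$ after tuning, and we know of no better published dimension-free count under these assumptions.

Rewards are often the expensive part of a trajectory, for example when they come from a human rating or a laboratory measurement. We obtain the convergence bound of [1], up to constants and one tunable term, with a number of reward queries that grows only polylogarithmically in $T$. This lowers their exponent from 3 to the optimal value 2.

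Section 2 reviews earlier methods and describes ours. Section 3 compares their costs. Section 4 gives the convergence statements, Section 5 concludes, and Appendix A contains the proofs.

## 2 Models and Methods

Section 2.1 covers prior work, Section 2.2 builds the reward model, and Section 2.3 inserts it into PAGESTORM-PG.

We write $P=p_{\theta_0}$, $Pf=\mathbb E_{\tau\sim P}f(\tau)$ and $w_\theta=p_\theta/P$. The weight $w_\theta$ and its gradient can be computed from the policy alone.

### 2.1 Related Work

1. **Recursive estimators.** SRVR-PG [4], STORM-PG [5] and PAGE-PG [6] use $O(\epsilon^{-3})$ trajectories with rewards. DEF-PG [7] attains this rate without assuming bounded importance-weight variance. Its authors prove a matching lower bound in a black-box model that hides states and actions, whereas our method uses them.

2. **Trajectory reuse.** RPG [8] is the closest earlier result. Under bounded importance-weight variance it uses $\tilde O(\epsilon^{-2})$ trajectories, in our normalization of $\epsilon$. Its analysis covers the parameter space, so the count grows with $d$.

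3. **Reward models.** A model yields the correct policy gradient when its error is orthogonal to the score, as in compatible function approximation [9]. Enforcing such conditions by repeated corrections underlies private multiplicative weights [10] and multicalibration [11]. Reward queries are counted separately from rollouts in [12], which assumes a reward class of bounded complexity.

4. **Holdout reuse.** Description length and differential privacy allow data to be reused adaptively [13, 14, 15]. We use both, applying privacy to blocks of samples as in [16]. For the $\epsilon^{-2}$ corrections needed here, the standard analysis of a single holdout set gives $\tilde O(\epsilon^{-3})$ rewards. The hierarchy below is the new ingredient that avoids this cost. Its logarithmic potential is inspired by Catoni's mean estimator [17].

### 2.2 The Calibrator

The calibrator receives a vector-valued function $Q$ of the rollout with $P\|Q\|^2\le1$. It returns a model $\hat r$ for which $P[(\hat r-r)Q]$ is small.

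Given an accuracy $\zeta\in(0,1)$, a failure probability $\beta\in(0,1)$ and a number of calls $T$, set

$$\lambda=\Big\lceil c_0\log\frac{2T}{\zeta\beta}\Big\rceil,\qquad a=\frac{\zeta}{58\lambda^{3/2}},\qquad n=\Big\lceil\frac{6\lambda}{a^2}\Big\rceil,\qquad \bar m=\lfloor a^{-2}\rfloor+1,$$

where $c_0$ is a large absolute constant.

There are levels $j=0,\dots,\lambda$. Level $j\ge1$ owns an independent batch $D_j$ of $n$ pairs $(\tau,y)$, where $\tau\sim P$ and $y$ is the queried value of $Y$. Level 0 has $D_0=\emptyset$. Each level also stores two functions $u_j,v_j$ of $\tau$, initially zero.

Let $h(u)=\frac12+\sqrt{\frac14+u^2}$, and define

$$Z_j(\tau,y)=h(u_j(\tau))+v_j(\tau)+y\,u_j(\tau),$$

$$\ell_j(\phi)=\frac1n\sum_{(\tau,y)\in D_j}\frac{y+h'(u_j(\tau))}{Z_j(\tau,y)}\,\phi(\tau)-P[h'(u_j)\phi].\tag{2}$$

This is the estimate of $P[r\phi]$ made by level $j$. To *move* level $j$ by $\phi$ means to replace $(u_j,v_j)$ by $(u_j+\phi,\ v_j+8\phi^2)$.

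> **Algorithm 1: Calibrate($Q$)**
>
> Repeat the following round until $6\lambda$ consecutive rounds are quiet.
>
> 1. Draw $\xi\sim\mathcal N(0,I_d)$. Let $f=a\langle\xi,Q\rangle/(2\sqrt\lambda)$, and let $\phi$ be $f$ clipped to $[-\frac14,\frac14]$.
> 2. For $j=0,\dots,\lambda-1$, test whether $\ell_j(\phi)-\ell_{j+1}(\phi)>16a^2$.
> 3. At the first positive test, move level $j$ by $\phi$ and level $j+1$ by $-\phi/2$, and end the round. A round with no positive test is *quiet*.
>
> Return $\hat r=-h'(u_0)$, which takes values in $[-1,1]$.

The state persists between calls. After $\bar m$ positive tests in total, testing stops and the current model is returned from then on.

The tests involve expectations under $P$ of known functions. They are performed to accuracy $a^2$ using rollouts without rewards, as specified in Appendix A.

### 2.3 Calibrated PAGESTORM-PG

We keep the recursion of [1] and replace the observed return by $R\hat r$. A new parameter $\kappa\in(0,1)$ controls the resulting bias. The constants $\sigma,L,W$ are defined in Section 4.1.

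> **Algorithm 2: CAL-PAGESTORM-PG**
>
> Initialize the calibrator with $\zeta=\kappa/\sqrt W$ and $\beta=\kappa^2$. For $t=0,\dots,T-1$:
>
> 1. If $t=0$, or otherwise with probability $p$, set $(c_t,B_t)=(0,S_0)$. In the remaining case set $(c_t,B_t)=(1-\alpha,B)$.
> 2. Put $\rho_t=(1-c_t)\sigma+c_tL\|\theta_t-\theta_{t-1}\|$ and
> $$Q_t=\frac{R\,(\nabla w_{\theta_t}-c_t\nabla w_{\theta_{t-1}})}{\sqrt W\rho_t},$$
> with $Q_t=0$ if $\rho_t=0$. Let $\hat r_t=\text{Calibrate}(Q_t)$.
> 3. Draw $B_t$ fresh rollouts $\tau_i\sim p_{\theta_t}$, without rewards, and set
> $$g_t=c_tg_{t-1}+\frac R{B_t}\sum_{i}\hat r_t(\tau_i)\,\frac{\nabla p_{\theta_t}(\tau_i)-c_t\nabla p_{\theta_{t-1}}(\tau_i)}{p_{\theta_t}(\tau_i)}.$$
> 4. Set $\theta_{t+1}=\theta_t+\eta g_t$.

Each $u_j$ is a sum of at most $\bar m$ functions, each specified by three vectors in $\mathbb R^d$ and a few scalars. The number of operations and policy evaluations is therefore polynomial.

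## 3 Results

Our results are theoretical. Table 1 lists the costs of reaching an $\epsilon$-stationary policy when the constants in the assumptions are fixed.

| Method | Reward queries | All rollouts | Dimension-free |
|---|---|---|---|
| PAGESTORM-PG [1] | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ | yes |
| SRVR-PG, STORM-PG, PAGE-PG, DEF-PG [4–7] | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ | yes |
| RPG [8] | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ | no |
| **CAL-PAGESTORM-PG** | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-3})$ | **yes** |
| Lower bound (Proposition 4.5) | $\Omega(\epsilon^{-2})$ | | |

Table 1: Costs of $\epsilon$-stationarity.

### Comparison of different algorithms

Relative to the dimension-free methods, we save a factor $1/\epsilon$ in reward queries, up to logarithms. Our queries are also nonadaptive and reveal only total returns.

When the dynamics can be simulated and only the reward is unknown, these queries are the entire statistical cost. Bandits and text generation from a given set of prompts are examples.

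The exponent of the total number of rollouts does not improve. That count gains logarithmic factors and depends more strongly on the importance-weight bound than in [4–6].

## 4 Discussion

The reward model may be corrected about $a^{-2}$ times, which is enough to overfit $D_1$. Level 1 learns to cancel this overfitting from its disagreements with level 2, and the same happens at every higher level.

The two moves made after a disagreement cancel the unknown reward in a weighted potential. We therefore never need to decide which level was wrong. The bound on the number of disagreements halves from each level to the next, so the last batch is never corrected and remains a valid holdout set.

### 4.1 Convergence Analysis

We use the assumptions of [1]. Returns are bounded by $R$. For all states, actions and parameters,

$$\|\nabla\log\pi_\theta(a|s)\|\le G,\qquad \|\nabla^2\log\pi_\theta(a|s)\|_{\rm op}\le M,\qquad \mathbb E_{p_{\theta'}}(p_\theta/p_{\theta'})^2\le W.$$

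The last condition says that the importance weights have variance at most $W-1$. They need not be uniformly bounded. Put

$$\sigma=RHG,\qquad L=R(H^2G^2+HM),\qquad C=\sqrt W L,\qquad \Delta=\sup J-J(\theta_0).$$

Here $\sigma^2$ is the variance bound implied by boundedness. It replaces the separate variance parameter of [1] and may exceed it.

Our first lemma allows any adaptive caller, including one that knows $r$.

**Lemma 4.1.** *Suppose the calibrator receives at most $T$ functions with $P\|Q_t\|^2\le1$. Each may depend on the earlier outputs and on randomness independent of the calibrator. With probability at least $1-\beta$,*

$$\|P[(\hat r_t-r)Q_t]\|\le\zeta\quad\text{for all }t.\tag{3}$$

*The calibrator uses $O(\lambda^5\zeta^{-2})$ reward queries and $O(\lambda^6\zeta^{-3})$ further rollouts.*

The second lemma bounds the accumulated gradient error. Assume $q:=1-(1-p)(1-\alpha)^2>0$, and let

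$$V=\frac{\sigma^2}{S_0\max(1,qT)}+\frac{\sigma^2}{q}\Big(\frac{2(1-p)\alpha^2}{B}+\frac p{S_0}\Big),\qquad \chi=4(1-q)\eta^2\Big(\frac{C^2}{qB}+\frac{4\kappa^2L^2}{q^2}\Big).$$

**Lemma 4.2.** *In Algorithm 2, $P\|Q_t\|^2\le1$ for every $t$. Let $I_t$ indicate that the inequality in (3) holds at calls $0,\dots,t$. Then*

$$\sum_{t<T}\mathbb E\big[I_t\|g_t-\nabla J(\theta_t)\|^2\big]\le T(2V+4\kappa^2\sigma^2)+\chi\sum_{t<T}\mathbb E\big[I_t\|g_t\|^2\big].$$

Together, the lemmas give the main theorem.

**Theorem 4.3.** *If $\eta\le1/(2L)$ and $\chi\le1/2$, then Algorithm 2 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+2V+5\kappa^2\sigma^2.$$

*Its number of reward queries, all made before the first iteration, is*

$$O\Big(\frac W{\kappa^2}\log^5\frac{2TW}{\kappa}\Big).$$

The terms of $V$ correspond to the three noise terms in the main theorem of [1]. Tuning the parameters gives the rates in Table 1.

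**Corollary 4.4.** *Let $0<\epsilon\le\sigma$. Choose*

$$\eta=\frac1{2L},\quad T=1+\Big\lfloor\frac{8\Delta L}{\epsilon^2}\Big\rfloor,\quad S_0=\Big\lceil\frac{26\sigma^2}{\epsilon^2}\Big\rceil,\quad \kappa=S_0^{-1/2}.$$

*With $q_0=\min(1,4\sqrt{W/S_0})$, take $B=\lceil q_0S_0\rceil$ and any $p,\alpha\ge0$ with $\max(p,\alpha)=q_0$. Then a uniformly chosen iterate is $\epsilon$-stationary. The algorithm makes*

$$\tilde O(W\sigma^2\epsilon^{-2})$$

*reward queries and draws $O(\Delta C\sigma\epsilon^{-3})+\tilde O(W^{3/2}\sigma^3\epsilon^{-3})$ rollouts in expectation. The hidden factors do not depend on $d$.*

Thus $\Delta$ and $L$ affect the number of reward queries only logarithmically. The dependence on $\sigma/\epsilon$ cannot be improved.

**Proposition 4.5.** *Let $H=d=1$, $M=2G^2$, $W=3$ and $\epsilon\le\sigma/18$. There are two problems with the same known policy class and dynamics such that every algorithm making at most $\sigma^2/(324\epsilon^2)$ reward queries fails to be $\epsilon$-stationary on one of them. The queries may be adaptive, and rollouts are unlimited.*

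## 5 Summary

Under the assumptions used for PAGESTORM-PG, a stationary policy can be found from $\tilde O(\epsilon^{-2})$ rewards in any dimension, and this exponent is optimal. Since Lemma 4.1 permits arbitrary adaptive callers, one batch of rewards can also serve restarts and hyperparameter searches, at polylogarithmic cost in their total length. We do not claim optimal dependence on $W$ or $H$, or an optimal power of the logarithm.

## References

[1] E. Mehillaj, V. Kopylov, J. Mandula, C. Gasser, "Probabilistic gradient estimators for policy gradient methods", report, ETH Zürich.

[2] Z. Li, H. Bao, X. Zhang, P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization", arXiv:2008.10898.

[3] A. Cutkosky, F. Orabona, "Momentum-based variance reduction in non-convex SGD", NeurIPS, 2019.

[4] P. Xu, F. Gao, Q. Gu, "Sample efficient policy gradient methods with recursive variance reduction", arXiv:1909.08610.

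[5] H. Yuan, X. Lian, J. Liu, Y. Zhou, "Stochastic recursive momentum for policy gradient methods", arXiv:2003.04302.

[6] M. Gargiani, A. Zanelli, A. Martinelli, T. Summers, J. Lygeros, "PAGE-PG: A simple and loopless variance-reduced policy gradient method with probabilistic gradient estimation", ICML, 2022.

[7] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli, "Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds", arXiv:2610.03165.

[8] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli, "Reusing trajectories in policy gradients enables fast convergence", ICML, 2026, arXiv:2506.06178.

[9] R. S. Sutton, D. McAllester, S. Singh, Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation", NeurIPS, 1999.

[10] M. Hardt, G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis", FOCS, 2010.

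[11] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses", ICML, 2018.

[12] D. Kong, L. Yang, "Provably feedback-efficient reinforcement learning via active reward learning", NeurIPS, 2022.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, "Generalization in adaptive data analysis and holdout reuse", NeurIPS, 2015.

[14] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman, "Algorithmic stability for adaptive data analysis", STOC, 2016, arXiv:1511.02513.

[15] C. Dwork, A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[16] V. Feldman, T. Steinke, "Generalization for adaptively-chosen estimators via stable median", COLT, 2017.

[17] O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study", Ann. Inst. H. Poincaré Probab. Statist., 2012.

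## A Convergence proofs

### Proof of Lemma 4.1

Split the rounds into streaks, each ending with a positive test or with the end of a call. There are at most $T+\bar m$ streaks, each of at most $6\lambda$ rounds. The numbers of rounds and of tests are therefore at most $N=6\lambda^2(T+\bar m)=O(T\lambda^5\zeta^{-2})$. For $c_0$ large enough,

$$(2\lambda+4)Ne^{-\lambda}\le\beta/2,\qquad 2^{\lambda-1}>a^{-2}.\tag{4}$$

**Step 1: implementing the tests.** We use two published results.

- The algorithm Sparse [15, Section 3.6] holds $k$ data points. It compares the empirical frequencies of up to $N$ adaptively chosen events with a threshold, stopping after $\bar m$ positive answers. It is $(\varepsilon',\delta')$-differentially private. With probability $1-\beta/4$, all comparisons are correct up to an error $O\big(\sqrt{\bar m\log(1/\delta')}\log(N/\beta)/(k\varepsilon')\big)$.
- Let $\varepsilon'<1/3$, $\delta'<\varepsilon'/4$ and $k\ge\varepsilon'^{-2}\log(4\varepsilon'/\delta')$. An event produced by an $(\varepsilon',\delta')$-private algorithm from $k$ i.i.d. points has empirical frequency within $18\varepsilon'$ of its probability, except with probability $\delta'/\varepsilon'$ [14, Theorem 7.2].

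Take threshold $1/2$, $\varepsilon'=1/200$, $\delta'=\varepsilon'\beta/(8N)$ and a sufficiently large $k=O(\sqrt{\bar m}\,\lambda^{3/2})$. A union bound shows that, with probability at least $1-\beta/2$:

**(E1)** Every event answered positively has probability above $1/4$, and every event answered negatively has probability below $3/4$.

Once the data and noise of Sparse are fixed, its $i$-th answer depends only on $i$, the $i$-th event and the earlier answers. We use this in Steps 3 and 5.

Let each data point be a block of $\lceil16/a^2\rceil$ rollouts from $P$, without rewards. The only term of $\ell_j(\phi)-\ell_{j+1}(\phi)$ that cannot be computed is $P\psi$, where

$$\psi=(h'(u_{j+1})-h'(u_j))\phi.$$

To perform a test, we submit the event that this difference exceeds $16a^2$ when $P\psi$ is replaced by its average over a block. The blocks contain $O(\lambda^{3/2}a^{-3})=O(\lambda^6\zeta^{-3})$ rollouts. The number of reward queries is $\lambda n=O(\lambda^5\zeta^{-2})$.

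In each round, $P\langle\xi,Q\rangle^2$ is conditionally a combination of $\chi^2_1$ variables with nonnegative weights summing to at most 1. Jensen's inequality gives $\mathbb E\exp(P\langle\xi,Q\rangle^2/4)\le\sqrt2$. Hence, except with probability $2Ne^{-\lambda}$:

**(E2)** In every round, $P\phi^2\le Pf^2\le a^2$.

In that case $P\psi^2\le4a^2$. By Chebyshev's inequality, a block average differs from $P\psi$ by $a^2$ or more with probability at most $1/4$. On (E1) and (E2), we conclude that

$$\text{positive}\ \Rightarrow\ \ell_j(\phi)-\ell_{j+1}(\phi)>15a^2,\qquad \text{negative}\ \Rightarrow\ \ell_j(\phi)-\ell_{j+1}(\phi)<17a^2.\tag{5}$$

**Step 2: the potential of one level.** The function $h$ satisfies

$$h(0)=1,\qquad h(u)\ge\tfrac12+|u|,\qquad |h'|\le1,\qquad 0\le h''\le2.$$

In particular, $Z_j\ge1/2$. Let $\bar Z_j=P[h(u_j)+v_j+ru_j]$ be the mean of $Z_j$ on a fresh pair, and define

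$$\Phi_j=\frac1n\sum_{(\tau,y)\in D_j}\log Z_j(\tau,y)-\bar Z_j+1.$$

Initially $\Phi_j=0$, and always $\Phi_0=1-\bar Z_0\le1/2$.

If $j\ge1$ and the state $(u_j,v_j)$ is fixed independently of $D_j$, then $\mathbb Ee^{n\Phi_j}=(\bar Z_je^{1-\bar Z_j})^n\le1$. For such a state,

$$\Pr(\Phi_j>x/n)\le e^{-x}.\tag{6}$$

We claim that a move by any $\phi$ with $|\phi|\le1/4$ satisfies

$$\Phi_j^{\rm new}-\Phi_j\ge\ell_j(\phi)-P[r\phi]-9P\phi^2.\tag{7}$$

At a sample point, put $x=(y+h'(u_j))\phi/Z_j$. Then $|x|\le1$ and $x^2\le8\phi^2/Z_j$. Convexity of $h$ gives

$$Z_j^{\rm new}/Z_j\ge1+x+8\phi^2/Z_j\ge1+x+x^2\ge e^x.$$

Since $h''\le2$, we also have

$$\bar Z_j^{\rm new}-\bar Z_j\le P[h'(u_j)\phi]+P[r\phi]+9P\phi^2.$$

These two bounds and (2) prove (7).

**Step 3: bounding the overfit.** Let $m_j$ be the current number of positive tests between levels $j$ and $j+1$, with $m_\lambda=0$.

Fix $j\ge1$ and condition on all randomness except $D_j$, including that of the caller. The batch $D_j$ affects the run only through the answers to tests involving level $j$.

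For a list of test indices $i_1<\dots<i_m\le N$, consider the run in which the tests involving level $j$ are declared positive exactly at those indices. This run does not read $D_j$. By (6), the state of level $j$ after test $i_m$ has $\Phi_j\le m\lambda/n$, except with probability $e^{-m\lambda}$.

There are at most $N^m$ such lists, and the actual state after the $m$-th move of level $j$ arises from one of them. Summing over $m\ge1$ and over $j$ shows that, except with probability $2\lambda Ne^{-\lambda}$:

**(E3)** At all times, $\Phi_j\le(m_{j-1}+m_j)\lambda/n$ for every $j\ge1$.

**Step 4: counting the corrections.** Assume (E1)–(E3), and put

$$\Phi=\sum_{j=0}^\lambda2^j\Phi_j,\qquad A=\sum_{j=0}^{\lambda-1}2^jm_j.$$

At a positive test between levels $j$ and $j+1$, apply (7) to the moves $\phi$ and $-\phi/2$. The terms $P[r\phi]$ cancel. By (5), $\Phi$ increases by at least

$$2^j\Big(\ell_j(\phi)-\ell_{j+1}(\phi)-\tfrac{27}2P\phi^2\Big)\ge2^ja^2.$$

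Combining this with (E3) and $n\ge6\lambda/a^2$ gives, at all times,

$$a^2A\le\Phi\le\frac12+\frac\lambda n\sum_{j=1}^\lambda2^j(m_{j-1}+m_j)\le\frac12+\frac{3\lambda A}n\le\frac12+\frac{a^2A}2.$$

Thus $A\le a^{-2}$, so the cap $\bar m$ is never reached. By (4), $m_{\lambda-1}=0$, so level $\lambda$ never moves.

**Step 5: accuracy of the last level.** Consider the run in which all tests involving level $\lambda$ are declared negative. Its functions $\phi$ are independent of $D_\lambda$. Apply (6) to each state $(\phi,8\phi^2)$, and apply (7) to the move from $(0,0)$ to that state. Except with probability $Ne^{-\lambda}$:

**(E4)** Every $\phi$ in this run satisfies $\ell_\lambda(\phi)-P[r\phi]\le9P\phi^2+\lambda/n$.

On (E1)–(E3), this run is the actual run by Step 4, and the right side is at most $10a^2$.

Now consider a quiet round. Since $\ell_0(\phi)=P[\hat r\phi]$, adding the $\lambda$ negative inequalities in (5) gives

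$$P[(\hat r-r)\phi]\le(17\lambda+10)a^2.$$

Clipping satisfies $|f-\phi|\le f^2$, and $|\hat r-r|\le2$. Hence

$$P[(\hat r-r)f]\le(17\lambda+12)a^2\le29\lambda a^2.$$

With $b=P[(\hat r-r)Q]$, every quiet round therefore satisfies

$$\langle\xi,b\rangle\le58\lambda^{3/2}a=\zeta.\tag{8}$$

**Step 6: from random directions to the norm.** The vector $b$ at the start of a round is independent of the Gaussian vectors drawn from then on. If $b\ne0$, each of them satisfies $\langle\xi,b\rangle\le\|b\|$ with probability $\Pr(\mathcal N(0,1)\le1)<e^{-1/6}$. Except with probability $Ne^{-\lambda}$:

**(E5)** For no starting round with $b\neq0$ do the next $6\lambda$ Gaussian vectors all satisfy $\langle\xi,b\rangle\le\|b\|$.

A call ends after $6\lambda$ quiet rounds, during which $b$ is constant. If $\|b\|>\zeta$, then (8) contradicts (E5). This proves (3) on (E1)–(E5). By (4), these events hold together with probability at least $1-\beta$. ∎

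### Proof of Lemma 4.2

The assumptions give the pointwise bounds

$$R\|\nabla p_\theta\|\le\sigma p_\theta,\qquad R\|\nabla^2p_\theta\|\le Lp_\theta.$$

They also give $w_\theta\le e^{HG\|\theta-\theta_0\|}$, which justifies differentiation under the expectation. Hence $\|\nabla J\|\le\sigma$ and $J$ is $L$-smooth.

Integrating along the segment from $\theta'$ to $\theta$ and applying Minkowski's inequality yields, for every $\vartheta$,

$$R\,\Big\|\frac{\nabla p_\theta-\nabla p_{\theta'}}{p_\vartheta}\Big\|_{L^2(p_\vartheta)}\le C\|\theta-\theta'\|.\tag{9}$$

Write

$$\nabla p_{\theta_t}-c_t\nabla p_{\theta_{t-1}}=(1-c_t)\nabla p_{\theta_t}+c_t(\nabla p_{\theta_t}-\nabla p_{\theta_{t-1}}).$$

Taking $\vartheta=\theta_0$ in (9) and using $Pw_{\theta_t}^2\le W$ shows that $P\|Q_t\|^2\le1$.

Condition on everything preceding the rollouts of iteration $t$, which determines $I_t$. Taking $\vartheta=\theta_t$ in (9) shows that each single-rollout term of $g_t$, including its factor $R$, has second moment at most

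$$\big((1-c_t)\sigma+c_tC\eta\|g_{t-1}\|\big)^2.$$

Its mean is $\nabla J(\theta_t)-c_t\nabla J(\theta_{t-1})+\delta_t$, where

$$\delta_t=\sqrt W\rho_t\,P[(\hat r_t-r)Q_t].$$

When $I_t=1$, we have $\|\delta_t\|\le\kappa\rho_t$.

Let $\omega_t$ be the conditionally centered batch average. Then $g_t-\nabla J(\theta_t)=z_t+b_t$, where

$$z_t=c_tz_{t-1}+\omega_t,\qquad b_t=c_tb_{t-1}+\delta_t.$$

Put $\Gamma_t=\mathbb E[I_t\|g_t\|^2]$. Below we use that $I_t\le I_{t-1}$ and that, for $t\ge1$, $c_t$ is independent of the past with $\mathbb Ec_t^2=1-q$.

*Noise.* We have $\mathbb E[I_0\|z_0\|^2]\le\sigma^2/S_0$. For $t\ge1$,

$$\mathbb E[I_t\|z_t\|^2]\le(1-q)\mathbb E[I_{t-1}\|z_{t-1}\|^2]+\frac{p\sigma^2}{S_0}+\frac{2(1-p)\alpha^2\sigma^2}B+\frac{2(1-q)C^2\eta^2}B\Gamma_{t-1}.$$

Unrolling and using $\sum_{t<T}(1-q)^t\le\min(T,1/q)$ gives

$$\sum_{t<T}\mathbb E[I_t\|z_t\|^2]\le TV+\frac{2(1-q)C^2\eta^2}{qB}\sum_{t<T}\Gamma_t.\tag{10}$$

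*Bias.* Define $x_0=0$ and $x_t=c_t(x_{t-1}+\|g_{t-1}\|)$. By induction,

$$\|b_t\|\le\kappa\sigma+\kappa L\eta x_t\quad\text{whenever }I_t=1.$$

The numbers $X_t=(\mathbb E[I_tx_t^2])^{1/2}$ satisfy $X_t\le\sqrt{1-q}\,(X_{t-1}+\sqrt{\Gamma_{t-1}})$. Taking Euclidean norms over $t$ and using $1-\sqrt{1-q}\ge q/2$ gives

$$\sum_{t<T}X_t^2\le\frac{4(1-q)}{q^2}\sum_{t<T}\Gamma_t.\tag{11}$$

Finally, when $I_t=1$,

$$\|z_t+b_t\|^2\le2\|z_t\|^2+4\kappa^2\sigma^2+4\kappa^2L^2\eta^2x_t^2.$$

Substituting (10) and (11) completes the proof. ∎

### Proof of the main theorem 4.3

Smoothness and $\eta\le1/(2L)$ give the standard ascent inequality, also used in [1, 5]:

$$J(\theta_{t+1})-J(\theta_t)\ge\frac\eta2\|\nabla J(\theta_t)\|^2+\frac\eta4\|g_t\|^2-\frac\eta2\|g_t-\nabla J(\theta_t)\|^2.$$

The indices with $I_t=1$ form an initial interval. Over this interval the left side telescopes to at most $\Delta$. Lemma 4.2 and $\chi\le1/2$ therefore imply

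$$\sum_{t<T}\mathbb E\big[I_t\|\nabla J(\theta_t)\|^2\big]\le\frac{2\Delta}\eta+T(2V+4\kappa^2\sigma^2).$$

By Lemma 4.1, $\Pr(I_t=0)\le\kappa^2$. Since $\|\nabla J\|\le\sigma$, the omitted terms sum to at most $T\kappa^2\sigma^2$. The query count follows from Lemma 4.1 with $\zeta=\kappa/\sqrt W$ and $\beta=\kappa^2$. ∎

### Proof of Corollary 4.4

We have $q\ge\max(p,\alpha)=q_0$. If $q_0=1$, then $\chi=0$. Otherwise, since $W\ge1$,

$$\chi\le\frac{W+4}{q_0^2S_0}=\frac{W+4}{16W}\le\frac12.$$

Also $p/q\le1$ and $\alpha^2/(qB)\le1/S_0$, so $V\le4\sigma^2/S_0$. The bound in Theorem 4.3 is thus at most

$$\frac{4\Delta L}T+\frac{13\sigma^2}{S_0}\le\epsilon^2.$$

Since $1\le q_0S_0\le4\sqrt{WS_0}$, the expected number of rollouts drawn in step 3 of Algorithm 2 is at most

$$S_0+3(T-1)q_0S_0=O(\sigma^2\epsilon^{-2}+\Delta C\sigma\epsilon^{-3}).$$

Lemma 4.1 gives the remaining counts. ∎

### Proof of Proposition 4.5

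Take one state, actions $k\in\{0,1,2,3\}$, and

$$\pi_\theta(k)=\frac{2+\cos(G\theta-k\pi/2)}8.$$

The score is bounded by $G$ and its derivative by $2G^2$. Every importance weight is at most 3 and has mean 1, so $W=3$ is valid.

Put $\mu=9\epsilon/\sigma\le1/2$. For $\varphi\in\{0,\pi/2\}$, let $Y\in\{-1,1\}$ have mean $\mu\cos(k\pi/2-\varphi)$ under action $k$. Then

$$J_\varphi(\theta)=\frac{R\mu}4\cos(G\theta-\varphi).$$

The two squared gradients are $(\sigma\mu/4)^2\sin^2(G\theta)$ and $(\sigma\mu/4)^2\cos^2(G\theta)$.

Rollouts without rewards carry no information about $\varphi$. Each reward query contributes at most $\mu^2/(1-\mu^2)\le2\mu^2$ to the relative entropy between the two experiments. With at most $1/(4\mu^2)=\sigma^2/(324\epsilon^2)$ queries, the chain rule and Pinsker's inequality bound the total variation distance between the two output laws by $1/2$. Hence

$$\mathbb E_0\sin^2(G\hat\theta)+\mathbb E_{\pi/2}\cos^2(G\hat\theta)\ge\tfrac12.$$

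On one of the two problems, $\mathbb E\|\nabla J(\hat\theta)\|^2\ge\sigma^2\mu^2/64>\epsilon^2$. ∎
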